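# The Limits of Influence-Based Network Centrality: Extension, Degree, and Seed Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following question about centrality in influence propagation:

> *What can a centrality defined from cascades express, and how well can it choose seeds?*

Chen, Teng and Zhang showed that distance-based graph centralities extend uniquely to Bayesian, that is, affine, functions of the distribution of cascades. They asked what happens for other centralities and for restricted classes of influence models. We answer both questions for directed graphs. A centrality has a Bayesian extension if and only if it is additive on every pair of edges that no single cascade can detect together. The criterion is the same for independent cascade, triggering, general threshold, submodular and unrestricted profiles.

We then allow centralities that are polynomials in the cascade probabilities. A constant-factor approximation of PageRank with fixed damping needs degree $\Theta(\log n)$. Approximating betweenness within additive error $n^2/400$ needs degree $\Theta(n)$.

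Finally, we consider choosing $k$ seeds on profiles with monotone submodular spread, given the exact scores of any number of anonymous centralities. With Bayesian scores, the best approximation ratio is $\Theta(\min\{k,(n/k)^{1/3}\})$. With scores of degree $d$, it is $\Omega(\min\{k/d,n/k\}^{1/6})$. Thus, when $n/k\to\infty$, a constant ratio requires degree $\Omega(k)$. Degree $O(k\log(en/k))$ suffices if computation is unrestricted.

## 1 Introduction

A centrality compresses a network into one number per node. When the network carries an influence process, we want these numbers to generalize the classical measures of graph theory. We also want them to indicate where a campaign should start. This paper asks how far either goal can be met.

> *How many cascades must a centrality examine at once to recover a given graph concept, or to identify a good seed set?*

### 1.1 Motivations

Chen and Teng [6] proposed two axioms for influence-based centrality. **Anonymity** says that node names are irrelevant. **Bayesian** says that the score of a mixture of instances is the mixture of their scores. Chen, Teng and Zhang [7] proved that layered graphs form a basis for the space of cascade distributions. Consequently a graph centrality has at most one Bayesian extension. They constructed this extension for distance-based centralities and their Shapley versions.

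Existence remained open in general. The authors of [7] asked how to treat betweenness, PageRank and eigenvector centrality. They also asked for characterizations on smaller classes, such as triggering models and submodular profiles. The Bayesian axiom imposes fewer conditions on a smaller class, so more centralities might extend there.

A further question concerns the use of the scores. Individually central nodes can form a poor group because their audiences overlap [3, 10]. Shapley centrality accounts for overlap and selects good seeds in experiments [1, 6]. One might therefore hope that some centrality satisfying the axioms, or some combination of such centralities, always gives a constant-factor approximation, as the greedy algorithm does for submodular spread [13].

### 1.2 Our Contributions

Fix a set $V$ of $n\ge2$ nodes. All graphs are directed, have node set $V$, and have no loops or parallel edges.

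**Definition 1.1 (Influence Profile).** A *cascade* is a map $t:V\to\{0,1,\dots\}\cup\{\infty\}$ whose finite values form an interval $\{0,\dots,\ell\}$. Its *depth* is $\ell$ and its *seed set* is $t^{-1}(0)$. A *profile* $P$ specifies, for each nonempty $S\subseteq V$, a probability distribution on cascades with seed set $S$. We write $P(t)$ for the probability of $t$.

This is the cascading-sequence profile of [7], written with activation times. A graph $G$ has a deterministic profile $P_G$, given by breadth-first distances. The *spread* $\sigma(S)$ is the expected number of nodes with finite activation time, with $\sigma(\emptyset)=0$. A profile is *submodular* if $\sigma$ is monotone and submodular.

A *centrality* $\psi$ maps profiles to $\mathbb R^V$. It is *anonymous* if it commutes with permutations of $V$. It *extends* a graph centrality $\mu$ if $\psi(P_G)=\mu(G)$ for every $G$.

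**Definition 1.2 (Degree).** A centrality has *degree at most $d$* if each score is a polynomial of degree at most $d$ in the numbers $P(t)$.

On the space of all profiles, degree at most one is equivalent to the Bayesian axiom. The expected output of any procedure that runs $d$ cascades from adaptively chosen seed sets has degree at most $d$. So does any linear combination of such expectations.

We prove three groups of results.

1. **Extension (Theorem 2.1).** We characterize the graph centralities with a Bayesian extension by a four-term identity. Restricting to the classes suggested in [7] admits no additional centralities.
2. **Degree (Theorems 3.1 and 3.2).** We determine, up to constant factors, the degree needed to approximate PageRank, betweenness and eigenvector centrality. In particular, every Bayesian centrality misestimates PageRank by a factor $\Omega(n)$ on some graph.
3. **Seed selection (Theorems 4.1–4.3).** On submodular profiles, we determine the best ratio obtainable from anonymous Bayesian scores, up to a constant factor. We also show that anonymous scores of degree $o(k)$ cannot select $k=o(n)$ seeds within any constant factor. This degree bound is tight up to a factor $O(\log(en/k))$.

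The last lower bound is our main technical result. It holds even if the scores are exact and may be processed with unlimited computation.

### 1.3 Related Work

The closest work is [6, 7]. General threshold models were introduced in [10], and their submodularity was studied in [11]. Their representation by signed triggering sets also appears in [5]. Hoffmann et al. [9] study when mixtures of graphs can be identified from cascades. The first step of our structure lemma resembles the forbidden configurations for semiorders [16]. Section 3 applies the polynomial method [14, 15].

Our seeding constructions borrow the division into good, bad and masking elements from the lower bounds of Balkanski, Rubinstein and Singer [2] for optimization from samples. Their work also features an exponent $1/4$ and an algorithm based on expected marginal contributions. In that setting, it is enough for two instances to agree on the sets likely to be sampled. A centrality can depend on every seed set with arbitrary weights, so we need exact algebraic agreement. We obtain it from a linear code and a small-bias set [12]. Hiding a shift is in the spirit of Cai, Fürer and Immerman [4] and of the symmetry gap method [17].

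## 2 Algebraic Characterization of Bayesian Centralities

### 2.1 Classes of Influence Models

In the *independent cascade* (IC) model, edges are live independently, with probabilities in $[0,1]$. The cascade is breadth-first search in the live graph. In a *triggering model*, each node independently draws its set of live in-neighbors. In a *general threshold model*, node $v$ has a monotone function $f_v:2^{V\setminus\{v\}}\to[0,1]$ with $f_v(\emptyset)=0$. It activates one step after $f_v$ of the active set reaches an independent uniform threshold.

We call the following classes *standard*:

- IC profiles;
- triggering profiles;
- general threshold profiles, with or without the requirement that each $f_v$ be submodular;
- submodular profiles;
- all profiles.

A centrality is *Bayesian on a class* if
$$\psi(\alpha P+(1-\alpha)P')=\alpha\psi(P)+(1-\alpha)\psi(P')$$
whenever $\alpha\in[0,1]$ and all three profiles belong to the class.

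### 2.2 Exclusive Pairs

**Definition 2.1 (Exclusive Pair).** Two distinct non-edges $e,f$ of $G$ are *exclusive* if, for every seed set, one of them is irrelevant: adding it leaves the cascade unchanged, whether or not the other has been added.

**Theorem 2.1 (Characterization of Bayesian Extensions).** *Let $\mathcal C$ be a standard class.*

*(a) Every Bayesian centrality on $\mathcal C$ is the restriction of a unique affine centrality on all profiles.*

*(b) A graph centrality $\mu$ has a Bayesian extension to $\mathcal C$ if and only if*
$$\mu(G)+\mu(G+e+f)=\mu(G+e)+\mu(G+f)\tag{1}$$
*for every graph $G$ and every exclusive pair $e,f$. The extension is unique, and it is anonymous if $\mu$ is.*

For example, let $G$ have only the edges $u\to x\to w$, and take $e=(u,v)$ and $f=(v,w)$ for a fourth node $v$. If $v$ is a seed, then $e$ is irrelevant. Otherwise $f$ can only duplicate the route through $x$. The betweenness of $v$ is $1/2$ when both edges are present and $0$ in the other three graphs. So for $n\ge4$, betweenness has no Bayesian extension even to IC profiles.

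The substance of the theorem is that (1) is the only obstruction. The identity expresses the value on $G$ through graphs with more edges, and we identify where this rewriting can stop. Call the following graphs *terminal*.

- For a cascade $t$, the graph $\mathrm{Sat}(t)$ has all edges $(u,v)$ with $t(v)\le t(u)+1$, where $\infty+1=\infty$.
- For an ordered partition of $V$ into three nonempty parts, $\mathrm{Tier}(A,B,C)$ has all edges within a part and all edges from a later part to an earlier one.

**Lemma 2.1.** *Every graph without an exclusive pair is terminal.*

**Lemma 2.2.** *Every assignment of real values to the terminal graphs is attained by exactly one affine function on profiles.*

## 3 Beyond Bayesian: The Degree of Classical Centralities

Every graph centrality $\mu$ has an extension of degree at most $n$. Run one independent cascade from each singleton $\{u\}$, and join $u$ to the nodes activated at time one. Then take the expected value of $\mu$ on the resulting graph. We now ask how much the degree can be reduced by allowing approximation.

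For a damping factor $\beta\in(0,1)$, PageRank is
$$\pi(G)=(1-\beta)\sum_{i\ge0}\beta^i\,\mathbf u M_G^i.$$
Here $\mathbf u$ is the uniform row vector and $M_G$ is the random-walk matrix, with uniform jumps from nodes that have no out-edge. Let $\alpha_d(n)$ be the infimum of the factors $\alpha$ for which some $\psi$ of degree at most $d$ satisfies
$$\pi_v(G)\le\psi_v(P_G)\le\alpha\,\pi_v(G)\qquad\text{for all }G,v.$$

**Theorem 3.1 (PageRank).** *For every $d\ge1$,*
$$\frac{(1-\beta)^2\beta^3}{128}\;n\left(\frac\beta8\right)^d\le\alpha_d(n)\le1+\frac{n\beta^{d+1}}{1-\beta}.$$

For fixed $\beta$, the best Bayesian factor is therefore $\Theta(n)$, which a constant function already attains. A constant factor needs degree $\Theta(\log n)$.

The betweenness $B_v(G)$ sums the fraction of shortest paths through $v$ over all ordered pairs of other nodes joined by a path. We consider eigenvector centrality on all graphs, connected or not, whose spectral radius is a simple eigenvalue. It is the corresponding nonnegative eigenvector with entries summing to one.

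**Theorem 3.2 (Betweenness and Eigenvector Centrality).** *A centrality $\psi$ has degree $\Omega(n)$ if either of the following holds.*

*(a) $|\psi_v(P_G)-B_v(G)|\le n^2/400$ for all $G$ and $v$.*

*(b) $\psi(P_G)$ is within $\ell_1$-distance $1/3$ of eigenvector centrality wherever the latter is defined.*

These proofs generalize exclusive pairs. Call a family $(G_x)_{x\in\{0,1\}^N}$ *exclusive* if, for each seed set, the cascade depends on at most one coordinate of $x$. Every $P_{G_x}(t)$ is then affine in $x$. Hence
$$\deg\psi\le d\quad\Longrightarrow\quad x\mapsto\psi_v(P_{G_x})\text{ is a polynomial of degree at most }d.\tag{2}$$
We construct exclusive families on which the classical centralities depend strongly on many bits together.

## 4 Influence-based Centrality: Seed Selection Perspective

**Definition 4.1 (Seeding Rule).** A *degree-$d$ seeding rule* consists of any family of anonymous centralities of degree at most $d$, together with a randomized map from the table of all their scores to a set $S$ of at most $k$ nodes. Its *ratio* is the supremum of $\mathrm{OPT}/\mathbb E\sigma(S)$ over submodular profiles, where $\mathrm{OPT}=\max_{|T|\le k}\sigma(T)$. Let $\rho_d(n,k)$ be the infimum of this ratio over all such rules.

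The rule may depend on $n$ and $k$, and it need not choose the highest-scoring nodes. Throughout, $1\le k\le n$ and $d\ge1$.

### 4.1 Bayesian Scores

**Theorem 4.1 (Optimal Bayesian Seeding).**
$$\rho_1(n,k)=\Theta\big(\min\{k,(n/k)^{1/3}\}\big).$$
*One centrality suffices for the upper bound. The lower bound holds on mixtures of layered graphs with two layers.*

The ratio peaks at $\Theta(n^{1/4})$. The upper bound uses either single-node influence or a semivalue [8], namely the expected marginal contribution to a random set of density $(k/n)^{2/3}$.

### 4.2 Scores of Higher Degree

**Theorem 4.2 (Degree Lower Bound for Seeding).** *There is an absolute constant $c>0$ such that*
$$\rho_d(n,k)\ge c\,\min\{k/d,\;n/k\}^{1/6}.$$

We hide one good node in each of $k$ blocks. The term of the spread that reveals the good nodes vanishes on most seed sets. To this term we add many small, signed translates of itself, indexed by a linear code. The distance of the code keeps their combined effect small enough to preserve submodularity. The signs make the revealing term cancel exactly in every anonymous score of degree at most $d$.

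**Theorem 4.3 (Degree Upper Bound for Seeding).** *Let $\varepsilon>0$ and $d=\lceil\varepsilon^{-1}k\ln(en/k)\rceil$, and put*
$$\psi_v=\sum_{S\ni v,\ |S|=k}\sigma(S)^d.$$
*On every submodular profile, $k$ independent draws proportional to $\psi$ have expected spread at least $(1-1/e)e^{-\varepsilon}\,\mathrm{OPT}$.*

We do not claim that this centrality is efficiently computable.

**Remark.** In the hard instances for Theorems 4.1 and 4.2, a set of followers shares one random choice. Giving each follower an independent copy of this choice produces, respectively, a triggering model and a submodular threshold model. This preserves the probabilities $\Pr[t(v)=i]$ for every seed set. The lower bounds therefore also hold in those models for scores that are polynomials of the stated degree in these probabilities. Such scores include the individual and Shapley centralities with additive distance functions that [7] computes. We do not prove the lower bounds in those models for all scores.

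## 5 Future Work

The main remaining question is the power of unrestricted Bayesian scores for seeding in the IC and triggering models. There a single cascade can contain many independent trials. It is also open whether Theorem 4.2 holds for mixtures of graphs, and whether the logarithmic factor in Theorem 4.3 is necessary. Finally, Sections 2 and 3 use directed graphs, and the answers for undirected graphs may differ.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2.1

Suppose $G$ has no exclusive pair. Let $N[u]$ consist of $u$ and its out-neighbors. Adding an edge $(a,b)$ leaves a cascade $t$ unchanged whenever $t(b)\le t(a)+1$.

**Step 1: if $N[a']\not\subseteq N[a]$, then $N[a']$ contains every node within distance two of $a$.**

Otherwise choose $b\in N[a']\setminus N[a]$, and choose $b'\notin N[a']$ within distance two of $a$. Put $e=(a,b)$ and $f=(a',b')$. Fix a seed set, with cascade $t$ in $G$.

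- Suppose $t(a')\le t(a)$. In both $G$ and $G+f$, node $a$ has time at least $t(a')$ and node $b$ has time at most $t(a')+1$. So $e$ is irrelevant.
- Suppose $t(a')>t(a)$. In both $G$ and $G+e$, node $a'$ has time at least $t(a)+1$ and node $b'$ has time at most $t(a)+2$. So $f$ is irrelevant.

Thus $e,f$ are exclusive, a contradiction.

In particular, the distinct sets $N[u]$ form a chain $N_1\subsetneq\dots\subsetneq N_q=V$. Let $C_i=\{u:N[u]=N_i\}$ and $C_{\le i}=C_1\cup\dots\cup C_i$. Then $C_{\le i}\subseteq N_i$. For $i<q$, Step 1 gives $N[u]\subseteq N_{i+1}$ for each $u\in N_i$. Therefore
$$N_i=C_{\le i}\cup D_{i+1}\quad\text{for some }D_{i+1}\subseteq C_{i+1}.$$

**Step 2: if $2\le j<q$ and $D_j\ne C_j$, then $D_{j+1}=\emptyset$.**

Otherwise choose
$$a\in C_{j-1},\quad a'\in C_j\setminus D_j,\quad b\in D_{j+1},\quad b'\in N_{j+1}\setminus N_j.$$
Then $e=(a,b)$ and $f=(a',b')$ are non-edges. If $a'$ is a seed, $b$ has time at most one and $e$ is irrelevant.

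If $a'$ is not a seed, any path from the seeds using $f$ first uses an edge $(z,a')$ of $G$. Since $a'\notin N_{j-1}$, we have $N[z]\supseteq N_j\ni b$. Also $b'\in N_{j+1}=N[b]$. So $G$ has a path of length at most two from $z$ to $b'$, and $f$ is irrelevant. The pair is exclusive, a contradiction.

**Step 3: identifying $G$.**

If $q=1$, then $G$ is complete and equals $\mathrm{Sat}(t)$ for $t\equiv0$. Otherwise $D_q\ne C_q$, because $N_{q-1}\ne V$. Let $j\ge2$ be least with $D_j\ne C_j$. By Step 2, $D_i=\emptyset$ for all $i>j$.

- If $D_j\ne\emptyset$, put $U_0=C_{\le j}$. Define $t$ on $U_0$ by the successive layers $C_1,\dots,C_{j-1},D_j,C_j\setminus D_j$.
- If $D_j=\emptyset$, then $j=2$, since otherwise $N_{j-2}=N_{j-1}$. Put $U_0=C_1$ and $t=0$ on $U_0$.

In both cases $N[u]=\{v\in U_0:t(v)\le t(u)+1\}$ for $u\in U_0$. List the remaining classes in order as $U_1,\dots,U_p$. For $i\ge1$, every $u\in U_i$ has $N[u]=U_0\cup\dots\cup U_i$. If $p\le1$, set $t=\infty$ outside $U_0$. Then $G=\mathrm{Sat}(t)$.

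Suppose $p\ge2$, and let $U'=U_0\cup\dots\cup U_{p-2}$. Choose a non-edge $f$ from $U_{p-1}$ to $U_p$, and suppose there is a non-edge $e$ inside $U'$. A cascade with all seeds in $U'$ stays there, making $f$ irrelevant. A seed outside $U'$ activates all of $U'$ by time one, making $e$ irrelevant. So no such $e$ exists, and $U'$ is complete. This forces $p=2$ and $G=\mathrm{Tier}(U_0,U_1,U_2)$. ∎

### A.2 Proof of Lemma 2.2

**Existence.** Choose one representing cascade for each distinct graph $\mathrm{Sat}(t)$. The affine function $P\mapsto P(t)$ equals one on $\mathrm{Sat}(t)$, and among graphs it is nonzero only on subgraphs of $\mathrm{Sat}(t)$. These functions form a triangular system under inclusion. A linear combination therefore attains any prescribed values on the graphs $\mathrm{Sat}(t)$.

For $\emptyset\ne A\subsetneq U\subsetneq V$, define the affine function
$$\phi_{A,U}(P)=\Pr[\text{seed set }U\text{ activates exactly }U]-\Pr[\text{seed set }A\text{ activates exactly }U].$$
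On a graph, this is one if no edge leaves $U$ and $A$ fails to reach all of $U$. It is zero otherwise.

In $\mathrm{Sat}(t)$, the only possible proper nonempty set with no leaving edge is $\{t<\infty\}$, which is strongly connected. So $\phi_{A,U}$ vanishes there. On $\mathrm{Tier}(A',B',C')$, it is one exactly when $U=A'\cup B'$ and $A\subseteq A'$. This second triangular system lets us set the remaining values without changing the first ones.

**Uniqueness.** Let $a_j$ count the ordered partitions of $V$ into $j$ nonempty parts. There are $a_1+2\sum_{j\ge2}a_j$ cascades and $2^n-1=a_1+a_2$ seed sets. Since $a_1=1$, the affine functions on profiles form a space of dimension
$$a_1+a_2+2\sum_{j\ge3}a_j.$$

We count terminal graphs. At depth at most one, $\mathrm{Sat}(t)$ corresponds bijectively to the set $\{t<\infty\}$. This gives $a_1+a_2$ graphs. At greater depth, $\mathrm{Sat}(t)$ determines $t$, whose seeds are the nodes with smallest $N[u]$. This gives $\sum_{j\ge3}a_j+\sum_{j\ge4}a_j$ further graphs. There are also $a_3$ graphs $\mathrm{Tier}(A,B,C)$.

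The total equals the dimension above. Evaluation on terminal graphs is surjective, hence bijective. ∎

### A.3 Proof of Theorem 2.1

We treat one node's score at a time. For an exclusive pair, comparing the cascades from each seed set gives
$$P_G+P_{G+e+f}=P_{G+e}+P_{G+f}.\tag{3}$$
Thus affine functions satisfy (1) on graphs. By Lemma 2.1 and downward induction on the number of edges, any solution of (1) is determined by its values on terminal graphs. By Lemma 2.2, every solution of (1) therefore has exactly one affine extension. This proves sufficiency in (b). It also shows that graph profiles affinely span all profiles.

Now let $\psi$ be Bayesian on $\mathcal C$. Half of either side of (3) equals the average of all four profiles. This is the IC profile in which the edges of $G$ have probability one and $e,f$ have probability $1/2$. Every standard class contains the IC profiles. Two applications of the Bayesian axiom show that $G\mapsto\psi(P_G)$ satisfies (1). This proves necessity in (b).

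Subtract from $\psi$ the affine extension of its graph values. The difference $\chi$ is Bayesian on $\mathcal C$ and vanishes on graphs. We show that it vanishes on $\mathcal C$.

*IC profiles.* An instance with a fractional edge probability is a mixture of the two instances in which that probability is zero and one. Induct on the number of fractional probabilities.

*Threshold and triggering profiles.* For a cascade $t$ of depth $\ell$, put $S_i=\{v:t(v)\le i\}$, so $S_{-1}=\emptyset$. Then
$$P(t)=\prod_{1\le t(v)<\infty}\big(f_v(S_{t(v)-1})-f_v(S_{t(v)-2})\big)\prod_{t(v)=\infty}\big(1-f_v(S_\ell)\big).$$
Graphs correspond to choosing each $f_v$ among the functions $g_T(S)=\mathbf 1[S\cap T\ne\emptyset]$. Triggering models correspond to convex combinations of these functions.

In each class, the admissible $f_v$ form a convex set containing all $g_T$. The formula shows that $\chi$ is affine in each $f_v$ separately. By Möbius inversion, the $g_T$ affinely span all set functions that vanish at $\emptyset$. Replacing one node's function at a time gives $\chi=0$.

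*Submodular profiles and all profiles.* These classes are convex, so $\chi$ is affine on them. It vanishes on an affinely spanning subset and is therefore zero.

This proves (a) and the uniqueness in (b). If $\mu$ is anonymous, relabeling its extension produces another extension. Uniqueness then gives anonymity. ∎

### A.4 Proof of Theorem 3.1

**Upper bound.** Row $x$ of $M_G$ is determined by the cascade from $\{x\}$. Taking expectations defines a matrix $M(P)$, affine in $P$, with $M(P_G)=M_G$. Set
$$\psi(P)=(1-\beta)\sum_{i=0}^d\beta^i\,\mathbf uM(P)^i+\beta^{d+1}\mathbf 1.$$
On graphs, $\pi_v\le\psi_v\le\pi_v+\beta^{d+1}$. The bound follows from $\pi_v\ge(1-\beta)/n$.

**Lower bound.** Put $N=d+1$. We may assume $n\ge2^{N+3}$, since otherwise the claimed bound is below one. Take disjoint sets $A_0,\dots,A_N$ with $|A_i|=2^i$, a target $v$ and a hub $h$. The remaining nodes, at least $n/2$ of them, are *feeders*. For $x\in\{0,1\}^N$, the graph $G_x$ has:

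- edges in both directions between $h$ and every other node;
- edges from every feeder to $A_0$, and from every node of $A_N$ to $v$;
- for $1\le j<N$, edges from each node of $A_j$ to all other nodes of $A_1\cup\dots\cup A_j$;
- all edges from $A_{i-1}$ to $A_i$ whenever $x_i=1$.

The hub makes every cascade reach all nodes by time two. So a cascade is determined by its first step. If the seeds avoid $A_0,\dots,A_{N-1}$, this step is independent of $x$. Otherwise let $j<N$ be largest such that $A_j$ contains a seed. The sets $A_1,\dots,A_j$ are active by time one regardless of $x$, so only $x_{j+1}$ can matter. The family is exclusive.

When $x=\mathbf 1$, each transition along the route from a feeder through $A_0,\dots,A_N$ to $v$ has probability at least $1/2$. Hence
$$\pi_v(G_{\mathbf 1})\ge\tfrac12(1-\beta)(\beta/2)^{N+2}.$$
If $x_i=0$, all edges entering $D=A_i\cup\dots\cup A_N\cup\{v\}$ come from $h$. The PageRank equation gives $\pi(D)\le\beta\pi(D)+|D|/(n-1)$, so
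$$\pi_v(G_x)\le\frac{2^{N+2}}{(1-\beta)n}.$$

Suppose $\psi$ attains factor $\alpha$, and let $q(x)=\psi_v(P_{G_x})>0$. By (2), $q$ has degree less than $N$. Its sums over even-weight and odd-weight strings are therefore equal. It follows that
$$\tfrac12(1-\beta)(\beta/2)^{N+2}\le q(\mathbf 1)\le2^{N-1}\alpha\,\frac{2^{N+2}}{(1-\beta)n}.$$
Rearranging proves the bound. ∎

### A.5 Proof of Theorem 3.2

We use Paturi's theorem [15]: a real polynomial within $1/3$ of the majority function $\mathbf 1[|x|>N/2]$ on $\{0,1\}^N$ has degree $\Omega(N)$. Assume $n$ is large.

**(a)** Put $N=2\lfloor n/24\rfloor$ and $L=\lfloor n/4\rfloor$. A *chain with bits $x$* has nodes $z_0,\dots,z_N$ and $a_i,b_i$ for $1\le i\le N$. Its fixed edges are
$$z_{i-1}\to a_i,\qquad z_{i-1}\to b_i\to z_i,\qquad a_j\to z_i\quad(1\le i<j\le N).$$
It also has the edge $a_i\to z_i$ when $x_i=1$. There are exactly $2^{|x|}$ shortest paths from $z_0$ to $z_N$, each of length $2N$.

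Form $G_x$ from this chain and a second chain with fixed bits of weight $N/2$. The chains share only $z_0$ and $z_N$. Add $L$ sources pointing to $z_0$ and $L$ sinks receiving an edge from $z_N$. Leave the other nodes isolated.

Consider the first chain. If $a_i$ is not a seed, any use of $a_i\to z_i$ can be rerouted through $b_i$. If $j$ is largest such that $a_j$ is a seed, then $z_1,\dots,z_{j-1}$ are active by time one. So at most $x_j$ matters, and the family is exclusive.

Let $v$ be the node $z_1$ of the second chain. A path through $v$ either has an endpoint in the interior of that chain, or runs from $z_0$ or a source to $z_N$ or a sink. Pairs of the first kind contribute an amount $b$ independent of $x$. Thus
$$B_v(G_x)=b+\frac{(L+1)^2}{1+2^{|x|-N/2}}.$$

Put $q(x)=(\psi_v(P_{G_x})-b)/(L+1)^2$. Since $(L+1)^2\ge n^2/16$, we have $q(x)\in[0.46,1.04]$ when $|x|\le N/2$, and $q(x)\in[-0.04,0.38]$ otherwise. By the Weierstrass theorem, a fixed polynomial is within $1/3$ of zero on the first interval and within $1/3$ of one on the second. Its composition with $q$ approximates majority. By (2), $\psi$ has degree $\Omega(N)$.

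**(b)** Put $N=2\lfloor n/16\rfloor$. For $y\in\{0,1\}^{2N}$, let $H(y)$ have nodes $a_i,b_i$ for $1\le i\le2N$. It has all possible edges, except that $a_i\to b_i$ is omitted when $y_i=0$. This graph is strongly connected and depends, up to isomorphism, only on $|y|$. By Perron–Frobenius, its spectral radius strictly increases with $|y|$.

Let $G_x$ be the disjoint union of $H(x,x)$, a fixed $H(y)$ with $|y|=N+1$, and isolated nodes. If the only seed in the first component is $a_i$, only the bit controlling $a_i\to b_i$ matters. Any other nonempty set of seeds there activates that component by time one. So the family is exclusive.

The two spectral radii differ because $N+1$ is odd. Eigenvector centrality is therefore defined, and its total on the first component is $\mathbf 1[|x|>N/2]$. Summing $\psi_v$ over that component approximates majority within $1/3$. Apply (2) again. ∎

### A.6 Proof of Theorem 4.1

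**Upper bound.** Choosing a node that maximizes $\sigma(\{v\})$ gives ratio at most $k$.

For the other bound, put $r=(n/k)^{1/3}$ and $p=r^{-2}$. Let $Y$ contain each node independently with probability $p$, and define
$$\psi_v=\mathbb E[\sigma(Y\cup\{v\})-\sigma(Y\setminus\{v\})].$$
This centrality is anonymous and affine. Let $A$ contain the $\lceil kr\rceil\le n$ highest-scoring nodes. With equal probability, return a uniform $k$-subset of $A$ or of $V$.

Write $g_B(j)$ for the expected spread of a uniform $j$-subset of $B$. It is nondecreasing and concave, with $g_B(0)=0$. Hence $g_B(j)\le\max\{1,j/k\}\,g_B(k)$, which gives
$$\sigma(A)\le2r\,g_A(k),\qquad \mathbb E\sigma(Y)\le2r\,g_V(k),\qquad\mathbb E\sigma(Y\cap A)\le3g_A(k).$$
By submodularity,
$$p\sum_{v\in A}\psi_v=\mathbb E\sum_{v\in Y\cap A}\big(\sigma(Y)-\sigma(Y\setminus\{v\})\big)\le\mathbb E\sigma(Y\cap A).$$
For an optimal set $O$, the choice of $A$ now yields
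$$\sum_{v\in O\setminus A}\psi_v\le\frac1r\sum_{v\in A}\psi_v\le3r\,g_A(k).$$
Consequently
$$\mathrm{OPT}\le\sigma(A)+\mathbb E\sigma(Y)+\sum_{v\in O\setminus A}\psi_v\le5r\,g_A(k)+2r\,g_V(k).$$
The ratio is at most $10r$.

**Lower bound.** Put $r=\lfloor\min\{k,(n/(8k))^{1/3}\}\rfloor$. The claim is trivial if $r=0$. Otherwise partition $V$ into $A,J,W$ with
$$|A|=k(r+1),\qquad|W|=\lfloor n/2\rfloor,\qquad|J|\ge n/4.$$
For a $k$-subset $O\subset A$, draw a set $R$ of size $r^2$ as follows.

- With probability $r/(r+1)$, take one uniform node of $O$ and a uniform $(r^2-1)$-subset of $J$.
- Otherwise take a uniform $r^2$-subset of $A\setminus O$.

Let $G_R$ have exactly the edges from $R$ to $W$, and put $P^O=\mathbb E P_{G_R}$. This profile is submodular.

By anonymity, the score of a node in $G_R$ depends only on whether it lies in $R$, in $W$, or in neither. Every node of $A$ belongs to $R$ with probability $r/(k(r+1))$. The corresponding probabilities on $J$ are also independent of $O$. Hence every anonymous Bayesian score on $P^O$ is independent of $O$.

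Choose $O$ uniformly. The rule's output $S$ is independent of it, so
$$\Pr[S\cap R\ne\emptyset]\le\frac1{r+1}+\frac{k}{|A|}+\frac{kr^2}{|J|}\le\frac5{2r}.$$
Since $k\le|W|/(2r)$, the expected spread is at most $3|W|/r$. But $\sigma(O)\ge|W|/2$. For some $O$, the ratio is at least $r/6$. ∎

### A.7 Proof of Theorem 4.2

Let $C_0\ge32$ be a sufficiently large absolute constant. Since every ratio is at least one, it suffices to prove $\rho_d(n,k)\ge r/10$ whenever $r\ge2$ is a power of two and
$$\min\{k/d,n/k\}\ge C_0r^6.$$

We use the fact that a product $uv$ of nonnegative, nonincreasing, supermodular set functions is again supermodular. Indeed,
$$-\Delta_i(uv)(S)=(-\Delta_iu(S))\,v(S\cup\{i\})+u(S)\,(-\Delta_iv(S))$$
is nonincreasing in $S$, where $\Delta_i$ denotes the change on adding $i$.

**Step 1: the ground set.** Put $Q=16r^5$. Let $H$ be a vector space over $\mathbb F_2$ of size $Q$, and let $H_0$ be a subspace of size $r$. Identify $Qk$ nodes with $X=[k]\times H$. The set $W=V\setminus X$ has size at least $n/2\ge rQk$. Define
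$$A=[k]\times H_0,\qquad O=[k]\times\{0\},\qquad B=A\setminus O.$$
The group $\Gamma=H^k$ acts on $V$. An element $\tau$ sends $(i,x)$ to $(i,x+\tau_i)$ and fixes $W$. We index the characters of $\Gamma$ by $\xi\in\Gamma$, writing them as $\tau\mapsto(-1)^{\xi\cdot\tau}$. The *weight* of $\xi$ is the number of blocks $i$ with $\xi_i\ne0$.

**Step 2: the code and the signs.** Set
$$m=\left\lfloor\frac{k}{4r^4}\right\rfloor,\qquad\delta=\frac1{48Qr^4},\qquad K=\lceil4m/\delta^2\rceil.$$
There are $\lambda_1,\dots,\lambda_K\in\mathbb F_2^m$ such that
$$\theta(y)=\frac1K\sum_{j=1}^K(-1)^{\lambda_j\cdot y}$$
satisfies $|\theta(y)|\le\delta$ for all $y\ne0$. Indeed, by Hoeffding's inequality, a random choice fails with probability at most $2^{m+1}e^{-2m}<1$. Fix such a choice, and note that $\theta(0)=1$.

We claim that some linear map $L:\mathbb F_2^m\to\Gamma$ has these properties.

1. For every $y\ne0$, fewer than $k/(2r^4)$ blocks satisfy $(Ly)_i\in H_0$.
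2. If $\xi\ne0$ has weight at most $d+1$, then $L^{\mathsf T}\xi\ne\sum_{j\in J}\lambda_j$ for every $J\subseteq[K]$ with $|J|\le d$, including $J=\emptyset$.

Choose $L$ uniformly. For $y\ne0$, the count in property 1 is binomial with mean $k/(16r^4)$. By the Chernoff bound, it reaches eight times its mean with probability at most $(e/8)^{k/(2r^4)}\le2^{-2m}$. Property 1 thus fails with probability at most $2^{-m}$.

For $\xi\ne0$, the vector $L^{\mathsf T}\xi$ is uniform. Put $\kappa=k/d\ge C_0r^6$. A pair $(\xi,J)$ in property 2 is specified by at most $3d$ elements of a set of size $kQ+K\le kr^{36}$. The number of pairs is therefore at most
$$\big(ekr^{36}/(3d)\big)^{3d}\le\kappa^{21d}.$$
So property 2 fails with probability at most $\kappa^{21d}2^{-m}$. Since $m\ge d\kappa^{1/3}/4-1$, both failure probabilities are at most $1/4$ when $C_0$ is large enough. Fix $L$ with both properties.

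**Step 3: a submodular function.** For $S\subseteq X$, write
$$s=|S|/k,\qquad g=|S\cap O|/k,\qquad b=|S\cap B|/k.$$
Let $M(s)=(1-s/r)_+^2$. Define $\varphi(0)=0$ and $\varphi'(b)=\min\{1,(2-rb)_+\}$. Then $\varphi$ is nondecreasing and concave, equals $b$ for $b\le1/r$, and is at most $2/r$. By the product rule above,
$$F_*(S)=2-M(s)\big(2-g-\varphi(b)\big)$$
is monotone and submodular. Write $F_*=F_0-h$, where
$$F_0(S)=2-M(s)\big(2-|S\cap A|/k\big),\qquad h(S)=M(s)\big(b-\varphi(b)\big).$$
With $\omega(s)=(s-s^2/(4Q))/r$, define
$$F(S)=F_0(S)+\omega(s)-\sum_{y\in\mathbb F_2^m}\theta(y)\,h\big((Ly)S\big).\tag{4}$$Thus $F=F_*+\omega-Z$, where $Z$ is the part of the sum with $y\ne0$.

*At each $S$, fewer than $2r^2$ terms of the sum are nonzero.* A nonzero term requires $|S|<rk$ and $|S\cap(Ly)A|>k/r$. By property 1, two translates $(Ly)A$ with distinct indices share fewer than $k/(2r^3)$ nodes. If $2r^2$ terms were nonzero, inclusion–exclusion would give
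$$|S|>2r^2\cdot\frac kr-\binom{2r^2}{2}\frac{k}{2r^3}\ge rk,$$
a contradiction.

As a function of $(s,b)\in[0,Q]\times[0,r]$, the function $h$ has a Lipschitz gradient. It satisfies, almost everywhere,
$$0\le h\le r,\quad|h_s|\le2,\quad|h_b|\le1,\quad|h_{ss}|,|h_{sb}|\le1,\quad|h_{bb}|\le r.$$
Adding a node changes $(s,b)$ by $(1/k,0)$ or $(1/k,1/k)$. So the first and second differences of $h$ are at most $3/k$ and $3r/k^2$ in absolute value. A first difference involves two sets and a second difference involves four. For distinct $i,j\notin S$, we obtain
$$|Z|\le2r^3\delta\le\frac1{2r},\qquad|\Delta_iZ|\le\frac{12r^2\delta}{k}\le\frac1{2rk},\qquad|\Delta_i\Delta_jZ|\le\frac{24r^3\delta}{k^2}=\frac1{2Qrk^2}.$$
Meanwhile $\Delta_i\omega\ge1/(2rk)$ and $\Delta_i\Delta_j\omega=-1/(2Qrk^2)$. Hence $\omega-Z$, and therefore $F$, is monotone and submodular.

We have $F(\emptyset)=0$ and $F(X)=2+3Q/(4r)\le Q$. Also $F(O)\ge F_*(O)\ge1$. For $|S|\le k$, the bound $M(s)\ge1-2/r$ gives $F_*(S)\le g+6/r$. In summary,
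$$F(O)\ge1,\qquad F(S)\le\frac{|S\cap O|}{k}+\frac8r\quad\text{if }|S|\le k.\tag{5}$$

**Step 4: the profiles.** For $\tau\in\Gamma$, define $P^\tau$ as follows. From a seed set $S\subseteq V$, with probability
$$f_\tau(S)=F\big(\tau(S\cap X)\big)/Q,$$
all of $W\setminus S$ activates at time one. No other activation occurs. The spread is
$$\sigma_\tau(S)=|S\cap X|+\sum_{w\in W}\Big(1-\mathbf 1[w\notin S]\big(1-f_\tau(S)\big)\Big).$$
It is monotone and submodular by the product rule.

**Step 5: the scores cannot detect shifts in $H_0^k$.** Let $\psi$ be anonymous of degree at most $d$. Fix $v\in V$ and put $u(\tau)=\psi_v(P^\tau)$. We describe the Fourier expansion of $u$ in two ways.

First, $P^\tau$ is the relabeling of $P^0$ by the involution $\tau$. Anonymity gives $u(\tau)=\psi_{\tau v}(P^0)$. This depends on at most one block of $\tau$. Every character occurring in $u$ therefore has weight at most one.

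Second, $u$ is a polynomial of degree at most $d$ in the functions $\tau\mapsto F(\tau S)$, for $S\subseteq X$. By (4), these functions contain only two types of characters.

- *Type I: characters of weight at most one that are trivial on $H_0^k$.* These come from $F_0+\omega$. The size $|\tau S|$ is constant, and $|\tau S\cap A|$ is a sum of functions of the individual cosets $\tau_i+H_0$.
- *Type II: characters with $L^{\mathsf T}\xi=\lambda_j$ for some $j$.* These come from the functions $\tau\mapsto\sum_y(-1)^{\lambda_j\cdot y}h((\tau+Ly)S)$. Translating $\tau$ by $Ly'$ multiplies such a function by $(-1)^{\lambda_j\cdot y'}$, which forces the stated condition.

Any character $\xi$ occurring in $u$ can thus be written as $\xi'+\xi''$. Here $\xi'$ is a sum of at most $d$ characters of type I, and $\xi''$ is a sum of at most $d$ characters of type II.

The character $\xi''=\xi+\xi'$ has weight at most $d+1$. After repeated indices cancel, $L^{\mathsf T}\xi''=\sum_{j\in J}\lambda_j$ with $|J|\le d$. Property 2 forces $\xi''=0$. Hence $\xi=\xi'$ is trivial on $H_0^k$.

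It follows that $u$ is constant on $H_0^k$. This holds for every $\psi$ and $v$, so all profiles $P^\tau$ with $\tau\in H_0^k$ have the same score table.

**Step 6: the ratio.** Choose $\tau$ uniformly from $H_0^k$. The output $S$ of any degree-$d$ rule is independent of $\tau$. Each node belongs to $\tau O$ with probability at most $1/r$. By (5) and $|W|\ge rQk$,
$$\mathbb E\sigma_\tau(S)\le k+\frac{9|W|}{rQ}\le\frac{10|W|}{rQ}.$$
On the other hand, $\sigma_\tau(\tau O)\ge|W|/Q$ for every $\tau$. Some profile therefore has ratio at least $r/10$. ∎

### A.8 Proof of Theorem 4.3

The centrality is anonymous, and it has degree at most $d$ because $\sigma(S)$ is affine in the profile. Let $\nu$ be the distribution on $k$-sets proportional to $\sigma(S)^d$, and put $\bar\sigma=\mathbb E_\nu\sigma(S)$. The power mean inequality gives
$$\bar\sigma=\frac{\sum_{|S|=k}\sigma(S)^{d+1}}{\sum_{|S|=k}\sigma(S)^d}\ge\left(\binom nk^{-1}\sum_{|S|=k}\sigma(S)^d\right)^{1/d}\ge\binom nk^{-1/d}\mathrm{OPT}\ge e^{-\varepsilon}\mathrm{OPT}.$$

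A draw proportional to $\psi$ selects $v$ with probability $\Pr_\nu[v\in S]/k$. We follow the greedy analysis of [13]. If $T$ is the set drawn so far, the expected gain from the next draw is
$$\frac1k\,\mathbb E_\nu\sum_{v\in S}\big(\sigma(T\cup\{v\})-\sigma(T)\big)\ge\frac{\bar\sigma-\sigma(T)}k.$$
After $k$ draws, the expected spread is at least
$$\big(1-(1-1/k)^k\big)\bar\sigma\ge(1-1/e)e^{-\varepsilon}\mathrm{OPT}.\qquad∎$$
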